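# A Divergence Courtade–Kumar Theorem for Well-Separated Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be uniform binary strings whose coordinates have correlation either $\rho_0$ or $\rho_1$. Chen, Watanabe, and Yu asked which Boolean function $f$ maximizes the Kullback–Leibler divergence between the two resulting laws of $(f(X),Y)$. For $\rho_1=0$ this is the recently solved Courtade–Kumar problem. We answer the question for $0<\rho_0<1$ and $0\le\rho_1\le\rho_0^{C_0}$, where $C_0$ is a large absolute constant. In this range, for every blocklength, the maximizers are exactly the functions whose Fourier weight lies on the best level, or on two adjacent levels when these tie. Every level is optimal somewhere in the range. The main tool is a lower bound on $H(f(X)|Y)$ in terms of the Fourier spectrum, which is exact at level-$k$ functions and holds when $k$ times the noise is small. The case where $\rho_0$ is bounded away from one, or $\rho_1=0$, uses a stability theorem of Ky and Tran. The range $\rho_0^{C_0}<\rho_1<\rho_0$ remains open.

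## I. Introduction

Two terminals observe binary strings $X$ and $Y$ and wish to learn how strongly they are correlated. The first terminal sends one bit $f(X)$, and the decision is made from this bit and the whole of $Y$. Amari [1] studied this setting as a basic instance of inference under multiterminal data compression [2]. For testing $\rho_0$ against $\rho_1$, the quality of $f$ is measured by

$$D(f):=D\big(P_{f(X)Y,\rho_0}\,\big\|\,P_{f(X)Y,\rho_1}\big),$$

which is the Stein exponent per block when $f$ is applied to independent blocks.

When $\rho_1=0$, we have $D(f)=I(f(X);Y)$, and Courtade and Kumar [3] conjectured that dictators are optimal. Samorodnitsky proved this for high noise [4]. Several complete proofs appeared in 2026 [5]–[9], and Ky and Tran also obtained a stability version [10].

Chen, Watanabe, and Yu [11] posed the problem for general $\rho_1$. Most of their paper concerns the version in which $Y$ is also compressed to one bit, whose case $\rho_1=0$ is due to Pichler, Piantanida, and Matz [12]. For unbiased pairs, and for identical pairs at nonnegative correlations, they showed that the optimum is attained by *level-$k$ functions*. These are the functions with all Fourier weight on sets of size $k$, parities being examples. They later proved the Amari–Kobayashi conjecture, which is the Fisher information form of the two-function problem [13]. For $D(f)$ itself, they found numerically that majority can beat every level-$k$ function when $\rho_0<\rho_1$ or when the signs differ. They found no such example when $0<\rho_1<\rho_0<1$, and left that case open.

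We prove that there is an absolute constant $C_0$ such that

$$\max_f D(f)=\max_{1\le k\le n} d\Big(\frac{1+\rho_0^k}{2}\Big\|\frac{1+\rho_1^k}{2}\Big)\qquad\text{whenever }0<\rho_0<1,\quad 0\le\rho_1\le\rho_0^{C_0}.$$

Here $n$ is the blocklength, $d$ is the binary divergence, and $f$ ranges over all Boolean functions, biased or not. We also determine all maximizers. This range contains the Courtade–Kumar line and, for every $k\le n$, an open set on which level $k$ is the unique optimal level. To our knowledge, no level $k\ge2$ was previously known to be optimal for this problem on a parameter region independent of $n$. The constant that our proof gives is very large, and we do not settle the whole range $\rho_1<\rho_0$.

The earlier methods do not apply directly. The two-function argument of [11] bounds the divergence by its average over the Fourier spectrum, and that bound fails for $D(f)$. The reduction to monotone functions in [5] excludes parities, and the induction in [8] tracks only the mean of $f$. Moreover, level-$k$ functions need not be parities, so a comparison with a fixed list of extremizers is unavailable.

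We instead prove a spectral lower bound on the conditional entropy at low noise. Its proof tests the local variance of $f$ against a smoothed copy of $f$, in the spirit of Ledoux's proof of Buser's inequality [14]. Related inequalities between boundary and spectrum on the cube [15], [16] lose constant factors, whereas we need equality at every level-$k$ function. The main new step shows that the smoothed copy has nearly constant local variance. The mean square error is linear in the Fourier weight off the reference levels, uniformly in $k$ and $n$.

Section II collects the Fourier tools. Section III proves the entropy bound, and Section IV proves the divergence theorem. Section V lists open questions.

## II. Fourier Analysis

We follow the conventions of [17], and logarithms are natural. Expectations and norms of functions on $\{\pm1\}^n$ refer to the uniform measure. A pair $(X,Y)$ is *$\rho$-correlated* if the pairs $(X_i,Y_i)$ are independent, have uniform marginals, and satisfy $\mathbb E[X_iY_i]=\rho$. For a real function $a$, let $a^{=j}$ be its component on level $j$, and put

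$$T_\rho a:=\sum_j\rho^ja^{=j},\qquad La:=\sum_j j\,a^{=j}.$$

We use this definition of $T_\rho$ for every $\rho\ge0$. For $\rho\le1$ it gives $T_\rho a(y)=\mathbb E[a(X)|Y=y]$.

For a Boolean function $f:\{\pm1\}^n\to\{\pm1\}$, the weights $W_j:=\|f^{=j}\|_2^2$ sum to one. We write $h$ for the binary entropy and $\phi(u):=\ln2-h(\frac{1-u}2)$. The function $\phi$ is convex, and $u^2/2\le\phi(u)\le u^2$.

Two adjacent levels can be optimal at once, so we work with two reference levels. Given positive integers $m_0,m_1$, put $m_j=m_0$ for even $j$ and $m_j=m_1$ for odd $j$. Define a function on the cube by

$$m(y):=\begin{cases}m_0&\text{if }f(-y)=f(y),\\ m_1&\text{if }f(-y)=-f(y).\end{cases}$$

**Lemma 1.** For every real function $c$ on $\{m_0,m_1\}$, we have $c(m)f=\sum_jc(m_j)f^{=j}$. Consequently, the functions $a_\rho:=f\,T_\rho f-\rho^m$ satisfy

$$\mathbb E[c(m)]=\sum_jW_jc(m_j),\qquad \mathbb E[c(m)a_\rho]=\sum_jW_jc(m_j)(\rho^j-\rho^{m_j}),$$

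$$\mathbb E[a_\rho a_{\tilde\rho}]=\sum_jW_j(\rho^j-\rho^{m_j})(\tilde\rho^j-\tilde\rho^{m_j}).$$

*Proof.* The even part $(f(y)+f(-y))/2$ equals $f(y)$ where $f(-y)=f(y)$ and vanishes elsewhere. The odd part equals $f$ on the complementary set. This proves the first claim. The others follow from Plancherel's identity, since $f^2=1$ and $fa_\rho=\sum_j(\rho^j-\rho^{m_j})f^{=j}$. ∎

For fixed $\rho=e^{-t}$ with $t>0$, define the *local variance*

$$V(a):=T_\rho(a^2)-(T_\rho a)^2.$$

At each point, $\sqrt{V(\cdot)}$ is a seminorm. Also, $\mathbb EV(a)=\sum_j(1-\rho^{2j})\|a^{=j}\|_2^2$.

The first part of the next lemma is a form of the reverse Poincaré inequality. The second says that a product of smoothed functions is still smooth.

**Lemma 2.** Let $a,b$ be real functions on the cube.

1. For $s>0$, we have $V(T_{e^{-s}}a)\le(t/s)\|a\|_\infty^2$ pointwise.
2. For $0<\beta<1$, there is a function $B$ with $T_\beta a\cdot T_\beta b=T_{\sqrt\beta}B$ and $\|B\|_2\le\|a\|_2\|b\|_\infty$.

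*Proof.* Let $\alpha,\beta>0$ with $\alpha\beta<1$. Under the product measure with mean $\alpha\beta y$, the functions $\prod_{i\in S}\big[(x_i-\alpha\beta y_i)/\sqrt{1-\alpha^2\beta^2}\big]$ form an orthonormal basis. Let $\hat a_y(S)$ be the coefficients of $a$ in this basis, so that $\hat a_y(\emptyset)=T_{\alpha\beta}a(y)$ and $\sum_S\hat a_y(S)^2=T_{\alpha\beta}(a^2)(y)$. Then

$$T_\alpha(T_\beta a\cdot T_\beta b)(y)=\sum_S\theta^{|S|}\hat a_y(S)\hat b_y(S),\qquad\theta=\frac{\beta^2(1-\alpha^2)}{1-\alpha^2\beta^2}.\tag{1}$$

Indeed, for $n=1$, $a=a_0+a_1x$, and $b=b_0+b_1x$, both sides equal $a_0b_0+\beta^2a_1b_1+\alpha\beta y(a_0b_1+a_1b_0)$. Both sides are bilinear and multiplicative under tensor products, so (1) holds for all $n$.

For part 1, take $\alpha=e^{-t}$, $\beta=e^{-s}$, and $b=a$, and remove the term $S=\emptyset$. Here $0\le\theta=(e^{2t}-1)/(e^{2(s+t)}-1)\le t/(s+t)$.

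For part 2, take $\alpha=\beta^{-1/2}$ and let $B$ be the left side of (1). Now $\theta=-\beta$, so the Cauchy–Schwarz inequality gives $B^2\le T_{\sqrt\beta}(a^2)\,T_{\sqrt\beta}(b^2)$. Taking expectations finishes the proof. ∎

## III. Conditional Entropy Setting

In this section $(X,Y)$ is $\rho$-correlated, with $\rho=e^{-t}$ and $t>0$. For real $j\ge0$, put

$$h_j:=h\Big(\frac{1-\rho^j}2\Big),\qquad\sigma_j:=\sqrt{1-\rho^{2j}}.$$

Both $h_j$ and $\sigma_j^2$ are increasing and concave in $j$, and both vanish at $j=0$. A level-$j$ function has $H(f(X)|Y)=h_j$ and $V(f)\equiv\sigma_j^2$.

**Theorem 1 (Spectral Bound at Low Noise).** For every $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $k\ge1$ and $m_0,m_1\in[k/2,k]$ be integers, suppose that $kt\le\varepsilon$, and put $\delta_j:=\min\{1,|j-m_j|/k\}$. Then, for every $n$ and every Boolean function $f$,

$$H(f(X)|Y)\ge\sum_{j=0}^nW_j\big(h_{\min\{j,4k\}}-\eta\,h_k\,\delta_j^2\big).\tag{2}$$

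**Remark 1.** Equality holds in (2) when all the weight lies on levels with $j=m_j$. The correction term cannot be dropped. For the majority of three bits, $H(f(X)|Y)-\sum_jW_jh_j=-\frac{3t}8\ln\frac43+o(t)$ as $t\to0$.

### A. Proof of Theorem 1

Put $\tau:=kt$ and $\delta:=(\sum_jW_j\delta_j^2)^{1/2}$. We may assume $\tau\le1$, so that $\tau/2\le\sigma_m^2\le2\tau$. The letter $C$ denotes absolute constants. We first construct the smoothed copy of $f$.

**Lemma 3.** For $A\ge1$, let

$$\gamma_j:=\frac{m_j+Ak}{j+Ak},\qquad g:=\sum_j\gamma_jf^{=j}.$$

Then $\sqrt{V(g)}\le6\sqrt A\,\sigma_m$ pointwise, and

$$\mathbb E\big(\sqrt{V(g)}-\sigma_m\big)^2\le CA\tau\delta^2.\tag{3}$$

*Proof.* By Lemma 1, $g=\int_0^\infty e^{-Aks}\,T_{e^{-s}}\big((m+Ak)f\big)\,ds$. The triangle inequality and Lemma 2 give

$$\sqrt{V(g)}\le2Ak\int_0^\infty e^{-Aks}\sqrt{t/s}\,ds=2\sqrt{\pi A\tau}\le6\sqrt A\,\sigma_m.$$

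For (3), we use the auxiliary functions

$$g_i:=\sum_je^{-i(j-m_j)/k}f^{=j}=T_{e^{-i/k}}\big(e^{im/k}f\big),\qquad i=1,2,\dots,$$

which satisfy $\|g_i\|_\infty\le e^i$. Since $(j-m_j)/k\ge-1$, we have $|e^{-(j-m_j)/k}-1|\le2\delta_j$. Thus $\|g_1-f\|_2\le2\delta$, and

$$z:=g_1^2-1=(g_1-f)(g_1+f)$$

satisfies $\|z\|_2\le8\delta$. We claim that

$$\|Lz\|_2\le Ck\delta.\tag{4}$$

Let $\Pi$ be the projection onto the levels above $8k$. The low levels satisfy $\|L(1-\Pi)z\|_2\le64k\delta$. For the high levels, we telescope. With $\beta=e^{-i/k}$, we have $g_i^2-g_{i+1}^2=T_\beta a\cdot T_\beta b$, where

$$a=\sum_je^{im_j/k}\big(1-e^{-(j-m_j)/k}\big)f^{=j},\qquad b=e^{im/k}f+T_{e^{-1/k}}\big(e^{(i+1)m/k}f\big).$$

Here $\|a\|_2\le2e^i\delta$ and $\|b\|_\infty\le4e^i$. The norm of $L\Pi T_{\sqrt\beta}$ on $L^2$ is at most $\sup_{j\ge8k}je^{-ij/(2k)}=8ke^{-4i}$. Part 2 of Lemma 2 therefore gives

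$$\|L\Pi(g_i^2-g_{i+1}^2)\|_2\le64ke^{-2i}\delta.$$

In the same way, $\|L\Pi g_i^2\|_2\le8ke^{-2i}\to0$. Summing over $i\ge1$ bounds $L\Pi g_1^2=L\Pi z$ and proves (4).

Next we use the identities

$$V(g_1)-\sigma_m^2=(T_\rho z-z)+\sigma_m^2z+(\rho^mg_1+T_\rho g_1)(\rho^mg_1-T_\rho g_1),$$

$$\rho^mg_1-T_\rho g_1=(\rho^m-1)(g_1-f)+\sum_j\Big[(1-\rho^j)e^{-(j-m_j)/k}-(1-\rho^{m_j})\Big]f^{=j}.$$

On $[0,\infty)$, the function $x\mapsto(1-\rho^x)e^{-(x-m_j)/k}$ takes values in $[0,\tau]$ and has Lipschitz constant at most $et$. So the bracket is at most $e\tau\delta_j$ in absolute value, and $\|\rho^mg_1-T_\rho g_1\|_2\le C\tau\delta$. We also have $\|T_\rho z-z\|_2\le t\|Lz\|_2$ and $\|\rho^mg_1+T_\rho g_1\|_\infty\le2e$. Hence $\|V(g_1)-\sigma_m^2\|_2\le C\tau\delta$, and

$$\mathbb E\big(\sqrt{V(g_1)}-\sigma_m\big)^2\le\mathbb E\,\frac{(V(g_1)-\sigma_m^2)^2}{\sigma_m^2}\le C\tau\delta^2.$$

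It remains to replace $g_1$ by $g$. The seminorm property gives

$$\mathbb E\big(\sqrt{V(g)}-\sqrt{V(g_1)}\big)^2\le\sum_jW_j\sigma_j^2\big(\gamma_j-e^{-(j-m_j)/k}\big)^2.$$

For $j\le2k$, we have $\sigma_j^2\le4\tau$, and both multipliers are within $2\delta_j$ of $1$. For $j>2k$, we have $\delta_j=1$, $\sigma_j^2\le2jt$, $j\gamma_j^2\le Ak$, and $je^{2-2j/k}\le k$. The sum is therefore at most $64A\tau\delta^2$, which proves (3). ∎

Define $\psi(v):=h\big(\frac{1-\sqrt{1-v}}2\big)$ for $v\in[0,1]$. Then $H(f(X)|Y)=\mathbb E\,\psi(V(f))$ and $h_j=\psi(\sigma_j^2)$. From

$$\psi'(v)=\frac{\operatorname{artanh}\sqrt{1-v}}{2\sqrt{1-v}}=\frac12\sum_{i\ge0}\frac{(1-v)^i}{2i+1}$$

we obtain

$$\psi'\ge\frac12,\qquad-\frac1{4v}\le\psi''(v)\le0,\qquad\psi'(v)=\frac14\ln\frac1v+O(1)\quad(v\to0).\tag{5}$$

In particular, $\sigma\mapsto\psi(\sigma^2)$ is convex. This fact is known from [18], and it also links the Courtade–Kumar problem to the Hellinger conjecture [19].

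**Lemma 4.** For every $B\ge1$, the following holds for all sufficiently small $s_0>0$. Let $c\in[0,\frac25]$, $\omega=\psi'(s_0^2)-c$, $\sigma\in[0,1]$, and $s\in[0,Bs_0]$. Then

$$\psi(\sigma^2)\ge\psi(s_0^2)+c(\sigma^2-s_0^2)+\omega(2\sigma s-s^2-s_0^2)-61B^2(s-s_0)^2.$$

*Proof.* The left side minus the right side equals $R+\omega(\sigma-s)^2+61B^2(s-s_0)^2$, where, with $v=\sigma^2$ and $v_0=s_0^2$,

$$R:=\psi(v)-\psi(v_0)-\psi'(v_0)(v-v_0)\ge-\frac14\Big(v\ln\frac v{v_0}-v+v_0\Big)\ge-\frac{(v-v_0)^2}{4v_0}.$$

For $\sigma\le10Bs_0$, this gives $R\ge-61B^2[(\sigma-s)^2+(s-s_0)^2]$. The claim follows in this range, because $\omega\ge61B^2$ when $s_0$ is small.

For $\sigma\ge10Bs_0$, we differentiate the difference of the two sides in $\sigma$. Since $\psi'-c\ge\psi'/5$ and $\sigma\psi'(\sigma^2)$ is nondecreasing, the derivative satisfies

$$2\sigma\big(\psi'(\sigma^2)-c\big)-2\omega s\ge4Bs_0\,\psi'(100B^2s_0^2)-2Bs_0\,\psi'(s_0^2).$$

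By (5), this is nonnegative when $s_0$ is small. ∎

We now prove the theorem. Take $A=16/\eta$, and put

$$\omega:=\psi'(\sigma_k^2)-\tfrac15,\qquad c_m:=\psi'(\sigma_m^2)-\omega.$$

Since $\sigma_k^2/2\le\sigma_m^2\le\sigma_k^2$, (5) gives $\frac15\le c_m\le\frac15+\frac14\ln2<\frac25$. At each point, apply Lemma 4 with $\sigma^2=V(f)$, $s^2=V(g)$, $s_0=\sigma_m$, $c=c_m$, and $B=6\sqrt A$. Note that

$$2\sigma s-s^2\ge V(f)-V(f-g),\qquad c_m(\sigma^2-\sigma_m^2)\ge-2c_m\rho^ma_\rho-\tfrac25a_\rho^2.$$

Taking expectations and using Lemmas 1 and 3, we get $H(f(X)|Y)\ge\sum_jW_j\ell_j$. Here, writing $m$ for $m_j$,

$$\ell_j:=h_m+c_m(\sigma_j^2-\sigma_m^2)-\tfrac15(\rho^m-\rho^j)^2+\omega\big[\sigma_j^2(2\gamma_j-\gamma_j^2)-\sigma_m^2\big]-CA^2\tau\delta_j^2.$$

Let $\tau\to0$ with $A$ fixed. All estimates below are uniform in $j,k,m_0,m_1$. We have $h_k\sim\frac\tau2\ln\frac1\tau\sim2\omega\tau$, so $\tau=o(h_k)$.

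Suppose that $j\le4k$. Concavity of $\psi$ gives $h_m+(c_m+\omega)(\sigma_j^2-\sigma_m^2)\ge h_j$. Also $|\rho^m-\rho^j|\le4\tau\delta_j$, $\sigma_j^2\le8\tau$, and $|1-\gamma_j|\le4\delta_j/A$. Therefore, for small $\tau$,

$$\ell_j\ge h_j-\Big(\frac{64}{A^2}+o(1)\Big)h_k\delta_j^2\ge h_j-\eta h_k\delta_j^2.$$

Suppose that $j>4k$. Then $\delta_j=1$ and $0<\gamma_j<1$. Using $h_m\ge\omega\sigma_m^2$ and $c_m\ge\frac15$, we get

$$\ell_j\ge\tfrac25\rho^m(\rho^m-\rho^j)+\omega\sigma_j^2\gamma_j-o(h_k),$$

where the first two terms are nonnegative. If $jt>\sqrt\tau$, the first term is at least $(\frac25-o(1))\sqrt\tau$, while $h_k=o(\sqrt\tau)$. If $jt\le\sqrt\tau$, then $\sigma_j^2\sim2jt$ and $j\gamma_j\ge4Ak/(A+4)$, so the second term is at least $\big(4-\frac{16}{A+4}-o(1)\big)h_k$. In both cases $\ell_j\ge(4-\eta)h_k\ge h_{4k}-\eta h_k$ for small $\tau$. ∎

## IV. KL-Divergence Setting

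For real $j>0$, put

$$D_j:=d\Big(\frac{1+\rho_0^j}2\Big\|\frac{1+\rho_1^j}2\Big).$$

A level-$j$ function has $D(f)=D_j$.

**Theorem 2 (Well-Separated Correlations).** There is an absolute constant $C_0\ge2$ with the following property. Let $n\ge1$, $0<\rho_0<1$, and $0\le\rho_1\le\rho_0^{C_0}$. Then every $f:\{\pm1\}^n\to\{\pm1\}$ satisfies

$$D\big(P_{f(X)Y,\rho_0}\,\big\|\,P_{f(X)Y,\rho_1}\big)\le\max_{1\le k\le n}D_k.\tag{6}$$

Equality holds if and only if all the Fourier weight of $f$ lies on levels that attain the maximum. There is either one such level or two adjacent ones.

**Remark 2.** By data processing, (6) also holds when $Y$ is replaced by any function $g(Y)$, and matching parities attain it. So, in this range, the optimum is the same whether the second terminal sends one bit or all of $Y$. Replacing $Y$ by $-Y$ gives the theorem for $(-\rho_0,-\rho_1)$.

### A. The Best Level and the Cross Entropy

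Write $\rho_0=e^{-t}$ and, when $\rho_1>0$, write $\rho_1=\rho_0^\kappa$.

**Lemma 5.** For each $\kappa>1$ there is $s_\kappa>0$ such that $D_j$ is strictly increasing for $jt\le s_\kappa$ and strictly decreasing for $jt\ge s_\kappa$. As $\kappa\to\infty$, we have $s_\kappa\to0$ and $\kappa s_\kappa\to\infty$.

*Proof.* Put $s=jt$, $u=e^{-s}$, $v=e^{-\kappa s}$, and $z_\theta=\theta u+(1-\theta)v$. Then

$$\frac{dD_j}{ds}=\frac{v(u-v)}{1-v^2}\Big[\kappa-\frac{\sinh\kappa s}{\sinh s}\int_0^1\frac{1-e^{-2s}}{1-z_\theta^2}\,d\theta\Big].$$

The function $z_\theta^2$ is a convex combination of exponentials $e^{-bs}$ with $b\ge2$, and each ratio $(1-e^{-bs})/(1-e^{-2s})$ is nonincreasing. Since $\sinh\kappa s/\sinh s$ is strictly increasing, the bracket is strictly decreasing. The first claim follows, because $D_j$ is positive and tends to $0$ at both ends.

At $s=\kappa^{-1/2}$, we have $D_j\to\ln2$ as $\kappa\to\infty$. At every $s$, we have $D_j\le\phi(u)$ and $D_j\le\ln2-\ln(1+v)$. Thus $u\to1$ and $v\to0$ at the maximizer. ∎

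In particular, for any $\kappa\ge C_0$ and $k\le n$, level $k$ is the unique optimal level near $t=s_\kappa/k$.

From now on, $(X,Y)$ is $\rho_0$-correlated, $h_j$ refers to $\rho_0$, and $\nu:=\rho_0\rho_1$. We have

$$D(f)=\ln2-H(f(X)|Y)-K(f),\qquad K(f):=\mathbb E\ln\big(1+f(X)\,T_{\rho_1}f(Y)\big).\tag{7}$$

Similarly, $D_j=\ln2-h_j-K_j$, where

$$K_j:=\tfrac12\ln(1-\rho_1^{2j})+\rho_0^j\operatorname{artanh}\rho_1^j.$$

The next lemma bounds $K(f)$ spectrally, although its integrand is not bounded below.

**Lemma 6.** Let $0<\rho_1\le\rho_0^2<1$, and suppose that $r:=\max\{\rho_1^{m_0},\rho_1^{m_1}\}\le10^{-4}$. Put $G_j:=(\nu^{j/2}-\nu^{m_j/2})^2$. There are numbers $b_j$ such that every nonconstant Boolean $f$ satisfies $K(f)\ge\sum_jW_jb_j$, and

$$b_j\ge0.09\,\nu^j-3r\qquad\text{for all }j\ge0,\tag{8}$$

$$b_j\ge K_j-0.31\,G_j-51r^4(\rho_0^j-\rho_0^{m_j})^2\qquad\text{if }\rho_1^j\le10^{-4}.\tag{9}$$

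Moreover, $K(f)\ge\phi(\mathbb Ef)$.

*Proof.* Let $X-Y-Z$ be a Markov chain in which $(Y,Z)$ is $\sqrt{\rho_1/\rho_0}$-correlated, and put $v:=T_{\sqrt\nu}f$. Then

$$\mathbb E[v(Z)|X,Y]=T_{\rho_1}f(Y),\qquad\mathbb E[f(X)|Z]=v(Z).$$

For concave $\chi$, Jensen's inequality gives

$$\mathbb E\,\chi\big(f(X)T_{\rho_1}f(Y)\big)\ge\mathbb E\Big[\frac{1+v}2\chi(v)+\frac{1-v}2\chi(-v)\Big].\tag{10}$$

The choice $\chi(z)=\ln(1+z)$ yields $K(f)\ge\mathbb E\phi(v)\ge\phi(\mathbb Ef)$.

Now write $\ln(1+z)=P(z)+\chi(z)$, where $P(z)=\ln(1+z)$ for $z\ge-0.1$ and $P$ follows its tangent line to the left of $-0.1$. Then $\chi$ is concave and vanishes on $[-0.1,\infty)$. If $|v|=0.1+0.9\zeta$ with $0\le\zeta<1$, then

$$\frac{1-|v|}2\chi(-|v|)=0.45(1-\zeta)\big(\ln(1-\zeta)+\zeta\big)\ge-0.225\,\zeta^2=-\tfrac5{18}(|v|-0.1)^2.$$

Since $\nu^{m/2}\le0.1$, (10) and Lemma 1 show that $\chi$ contributes at least

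$$-\tfrac5{18}\|v-\nu^{m/2}f\|_2^2=-\tfrac5{18}\sum_jW_jG_j.$$

For $P$, we use $P(z)\ge P(z_0)+P'(z_0)(z-z_0)-0.62(z-z_0)^2$ at $z_0=\rho_1^{m(Y)}f(X)f(Y)$. Averaging over $X$ given $Y$, and writing $r_i=\rho_i^m$, we obtain the lower bound

$$K_m+a_{\rho_0}\operatorname{artanh}r_1+\frac{r_0-r_1}{1-r_1^2}a_{\rho_1}+\frac{a_{\rho_0}a_{\rho_1}}{1-r_1^2}-0.62\,a_{\rho_1}^2.$$

By the AM–GM inequality, the last two terms sum to at least $a_{\rho_0}a_{\rho_1}-\frac58a_{\rho_1}^2-51r^4a_{\rho_0}^2$. Lemma 1 then gives $K(f)\ge\sum_jW_jb_j$ with

$$b_j:=\nu^j+\bar R_j-\tfrac58\alpha_1^2-\tfrac5{18}G_j-51r^4\alpha_0^2,\qquad\alpha_i:=\rho_i^j-\rho_i^{m_j}.$$

Here $\bar R_j$ is the value at $(\rho_0^j,\rho_1^j)$ of the tangent plane at $(\rho_0^{m_j},\rho_1^{m_j})$ to the function

$$R(s_0,s_1):=\tfrac12\ln(1-s_1^2)+s_0(\operatorname{artanh}s_1-s_1).$$

We have $|\bar R_j|\le2r$, $\alpha_1^2\le\nu^j+r^2$, and $G_j\le\nu^j+r$. These give (8).

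For (9), put $l=\min\{j,m_j\}$ and $w=|j-m_j|$, so that $G_j=\nu^l(1-\nu^{w/2})^2$ and $\rho_1^l\le10^{-4}$. Then

$$|\alpha_0\alpha_1|=\nu^l(1-\rho_0^w)(1-\rho_1^w)\le G_j,\qquad\alpha_1^2\le\rho_1^{2l}(1-\nu^w)^2\le4(\rho_1/\rho_0)^lG_j\le0.04\,G_j.$$

The function $R$ is affine in $s_0$ and concave in $s_1$, and its mixed derivative is at most $2\cdot10^{-8}$ when $0\le s_1\le10^{-4}$. Thus $\bar R_j\ge R(\rho_0^j,\rho_1^j)-2\cdot10^{-8}G_j$. Since $K_j=\nu^j+R(\rho_0^j,\rho_1^j)$, (9) follows. ∎

### B. Proof of Theorem 2

By Lemma 5, the maximizing levels are one integer or two adjacent integers. When $\rho_1=0$, the only one is $1$. If $f$ is supported on them, Lemma 1 with these reference levels gives $T_{\rho_i}f=\rho_i^mf$, so equality holds in (6).

It remains to prove (6) and to show that it is strict for all other $f$. Constant functions have $D(f)=0$, and the case $n=1$ is trivial. So we assume that $f$ is nonconstant and $n\ge2$.

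Fix $\eta=1/2000$. Choose an absolute constant $\varepsilon\in(0,1]$ small enough for Theorem 1 and for the statements about small $\tau$ in Case 3. The constant $C_0$ is chosen last.

**Case 1: $t\ge\varepsilon/4$ or $\rho_1=0$.** Let $\varrho$ be the minimum of $\Pr(f(X)\ne\pm X_i)$ over $i$ and both signs. The stability theorem of Ky and Tran ([5, Theorem 1.3], proved in [10]) states that every Boolean $f$ satisfies

$$\phi(\rho_0)-I(f(X);Y)\ge c(\rho_0)\,\varrho,\qquad c(\rho_0):=10^{-8}\rho_0^2(1-\rho_0)\,h\Big(\frac{1-\rho_0}2\Big),\tag{11}$$

for $0<\rho_0<1$. This settles $\rho_1=0$.

For $\rho_1>0$, taking $C_0$ large ensures $\rho_1\le10^{-4}$. Apply Lemma 6 with $m_0=m_1=1$. We have $K_1\le\rho_1$, $1-W_1\le4\varrho$, and $\phi(\mathbb Ef)\le4\varrho^2$. By (8) and (9), $K(f)\ge K_1-16\rho_1\varrho$. Combining this with $K(f)\ge\phi(\mathbb Ef)$ gives

$$K_1+\phi(\mathbb Ef)-K(f)\le\min\{\rho_1,\ 16\rho_1\varrho+4\varrho^2\}\le20\sqrt{\rho_1}\,\varrho.$$

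Now $D(f)=I(f(X);Y)+\phi(\mathbb Ef)-K(f)$ and $D_1=\phi(\rho_0)-K_1$. Hence

$$D_1-D(f)\ge\big(c(\rho_0)-20\sqrt{\rho_1}\big)\varrho.$$

For $t\ge\varepsilon/4$, the ratio $c(\rho_0)/\rho_0^2$ is bounded below, while $\sqrt{\rho_1}/\rho_0^2\le e^{-(C_0/2-2)\varepsilon/4}$. So for large $C_0$ we have $D(f)\le D_1$, with equality only for dictators.

**Case 2: $\rho_1^n\ge10^{-16}$.** We show that the parity of all $n$ bits is optimal. Put

$$q_i:=\frac{1-fT_{\rho_i}f}2,\qquad p_i:=\frac{1-\rho_i^n}2,\qquad\xi:=\sum_jW_j\frac{n-j}n.$$

Then $D(f)=\mathbb E\,d(q_0\|q_1)$, $D_n=d(p_0\|p_1)$, and $p_0/p_1\le10^{16}/\kappa$. Lemma 1 with $m_0=m_1=n$ and the concavity of $j\mapsto1-\rho_i^j$ give

$$10^{-16}p_i\xi\le\mathbb E(p_i-q_i)\le p_i\xi,\qquad\mathbb E(p_i-q_i)^2\le p_i^2\xi.\tag{12}$$

Write $d(q_0\|q_1)=-\ln(1-q_1)+F(q_0,q_1)$, where

$$F(q_0,q_1):=q_0\ln\frac{q_0}{q_1}+(1-q_0)\ln(1-q_0)+q_0\ln(1-q_1).$$

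Let $E_S$ denote conditional expectation given the coordinates in $S$. Then $T_{\rho_1}=\sum_S\pi_SE_S$ with $\pi_S=\rho_1^{|S|}(1-\rho_1)^{n-|S|}$. Hence

$$\frac{1-q_1}{1-p_1}=\frac{2\rho_1^n}{1+\rho_1^n}\cdot1+\sum_{S\ne[n]}\frac{\pi_S}{1+\rho_1^n}(1+fE_Sf),$$

which is a convex combination. We have $\mathbb E\ln(1+fE_Sf)=\mathbb E\phi(E_Sf)\ge\frac12\mathbb E[fE_Sf]$. Concavity of the logarithm therefore gives

$$\mathbb E\ln\frac{1-q_1}{1-p_1}\ge\frac12\mathbb E(p_1-q_1).\tag{13}$$

To bound $F$, let $\epsilon_i=(1-\rho_i)/2$ and $y_i=q_i/p_i$. At each point, $q_0$ and $q_1$ are the probabilities of the same family of nonempty flip patterns. Thus $q_0/q_1\le\rho_1^{-n}\epsilon_0/\epsilon_1$. Together with $p_1\le n\epsilon_1$ and $p_0\ge n\epsilon_0\rho_1^n$, this gives $y_0\le10^{32}y_1$. Considering $y_1\ge\frac12$ and $y_1<\frac12$ separately, we get

$$y_0\ln\frac{y_0}{y_1}\le y_0-y_1+\frac{(y_0-y_1)^2}{y_1}\le y_0-y_1+C\big[(y_0-1)^2+(y_1-1)^2\big].$$

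In the other two terms of $F$, use $\ln(1-q_i)\le\ln(1-p_i)+(p_i-q_i)/(1-p_i)$. Then (12) and the Cauchy–Schwarz inequality yield

$$\mathbb EF(q_0,q_1)\le F(p_0,p_1)+p_0\xi\Big(C+\ln\frac{p_1}{p_0}\Big).$$

With (12) and (13), we conclude that

$$D_n-D(f)\ge p_1\xi\Big[\frac{10^{-16}}2-\frac{p_0}{p_1}\Big(C+\ln\frac{p_1}{p_0}\Big)\Big].$$

The bracket is positive for large $C_0$. So $D(f)\le D_n$, with equality only if $W_n=1$.

**Case 3: $t<\varepsilon/4$ and $0<\rho_1^n<10^{-16}$.** Put

$$\Delta_j:=h_j+K_j=\ln2-D_j,\qquad\Delta^*:=\min_{j\in\{1,\dots,n\}}\Delta_j.$$

By Lemma 5, there are consecutive integers $k-1,k$ in $\{1,\dots,n\}$ with

$$\Delta_j\ge\max\{\Delta_{k-1},\Delta_k\}\qquad\text{for all other }j\in\{1,\dots,n\}.\tag{14}$$

Let $m_0$ be the even one and $m_1$ the odd one. Put $\tau=kt$ and $r=\rho_1^{k-1}$.

Unimodality gives $k<s_\kappa/t+2$. If $k<n$, it also gives $k+1>s_\kappa/t$, and hence $r\le e^{-\kappa s_\kappa/3}$. If $k=n$, then $r\le\rho_1^{n/2}$. So, for large $C_0$,

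$$\tau\le\varepsilon,\qquad r\le10^{-8}.$$

Theorem 1, Lemma 6, and (7) now give

$$\ln2-D(f)\ge\sum_{j=0}^nW_j\Lambda_j,\qquad\Lambda_j:=h_{\min\{j,4k\}}-\eta h_k\delta_j^2+b_j.$$

For $j\in\{k-1,k\}$, (9) gives $\Lambda_j\ge\Delta_j$. It therefore suffices to prove $\Lambda_j>\Delta^*$ for every other $j\in\{0,\dots,n\}$.

We first compare $K_j$ with $\nu^j$. We have $K_j=\sum_{i\ge1}(-1)^{i-1}\nu_i^j/i$, where $\nu_i=\rho_0\rho_1^i$ for odd $i$ and $\nu_i=\rho_1^i$ for even $i$. Here $\nu^i\le\nu_i\le\rho_1^i$ and $\nu\ge\rho_1^{3/2}$. Termwise differentiation shows that, for real $j$ with $\rho_1^j\le10^{-4}$,

$$\Big|\frac{\partial_j^pK_j}{\partial_j^p\nu^j}-1\Big|\le\sum_{i\ge2}i\,(10^{-4})^{i-3/2}<0.03,\qquad p=0,1,2.\tag{15}$$

*Low levels: $\rho_1^j>10^{-4}$.* Here $\nu^j\ge10^{-6}$, so (8) gives $\Lambda_j\ge6\cdot10^{-8}-\eta h_k$. On the other hand, $\Delta^*\le h_k+1.03r$. For small $\tau$ we have $h_k\le10^{-8}$, and so $\Lambda_j>\Delta^*$.

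*High levels: $4k<j\le n$.* By (14), $\Delta_{k-1}\le\Delta_{2k-1}$. Hence

$$0.97\,\nu^{k-1}(1-\nu^k)\le K_{k-1}-K_{2k-1}\le h_{2k-1}-h_{k-1}\le h_k.$$

Thus $\nu^{k-1}\le1.04h_k$ and $\Delta^*\le2.1h_k$. Since $G_j\le\nu^{k-1}$ and $r^3\le\nu^k$, (9) gives $b_j\ge-\nu^{k-1}/3$. For small $\tau$ we have $h_{4k}-\eta h_k\ge3h_k$. Therefore $\Lambda_j\ge2.6h_k>\Delta^*$.

*Intermediate levels: $j\le4k$, $\rho_1^j\le10^{-4}$, and $j\notin\{k-1,k\}$.* Put $m=m_j$, $w=|j-m|$, and $\Gamma=\Delta_j-\Delta^*$. We bound each error term by a fraction of $\Gamma$.

Since $j$ and $m$ have the same parity, $i=(j+m)/2$ is an integer, and so $\Delta_i\ge\Delta^*$. The second derivative of $x\mapsto h_x$ is at least $-t/x$. Therefore

$$h_j-2h_i+h_m\ge-t\Big(j\ln\frac ji+m\ln\frac mi\Big)\ge-\frac{tw^2}{2i}\ge-32\tau\delta_j^2.$$

Using (14), (15), and $\nu^j-2\nu^i+\nu^m=G_j$, we obtain

$$2\Gamma\ge\Delta_j-2\Delta_i+\Delta_m\ge0.97\,G_j-32\tau\delta_j^2.\tag{16}$$

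Let $l=\min\{j,m\}$. For small $\tau$, concavity gives

$$h_{l+w}-h_l\ge w\,\partial_xh_x\big|_{x=4k}\ge\frac{wh_k}{2k},\qquad1-\nu^w\ge\frac w{4k}(1-\nu^{4k})\ge\frac w{8k}.$$

We also have $G_j\ge\frac14\nu^l(1-\nu^w)^2$. There are two possibilities.

- If $K_l-K_{l+w}\ge\frac12(h_{l+w}-h_l)$, then (15) gives $1.03\,\nu^l(1-\nu^w)\ge wh_k/(4k)$. Hence $G_j\ge h_k\delta_j^2/140$.
- Otherwise $\Delta_{l+w}-\Delta_l>wh_k/(4k)$. By (14), this forces $j=l+w$, and so $\Gamma\ge h_k\delta_j^2/4$.

In either case, $h_k\delta_j^2\le140G_j+4\Gamma$. For small $\tau$ we have $32\tau\le10^{-4}h_k$, so (16) yields

$$G_j\le2.1\,\Gamma,\qquad h_k\delta_j^2\le300\,\Gamma.$$

In particular, $\Gamma>0$.

Finally, $(\rho_0^j-\rho_0^m)^2\le\delta_j^2$ and $G_j\ge\nu^k\delta_j^2/256\ge r^3\delta_j^2/256$. So the last error term in (9) is at most $0.01G_j$. Therefore

$$\Lambda_j-\Delta^*\ge\Gamma-\eta h_k\delta_j^2-0.32\,G_j\ge(1-0.15-0.672)\,\Gamma>0.$$

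This completes the proof. ∎

### C. Remarks on the Remaining Case

The main use of the separation $\rho_1\le\rho_0^{C_0}$ is to make $kt$ small at the best level, so that Theorem 1 applies. When $\rho_1$ is close to $\rho_0$ and $n$ is large, this quantity is no longer small.

The margin near the diagonal is also narrow. In the limit $\rho_1\to\rho_0=\rho$, the objective becomes the Fisher information $\mathbb E\big[(\partial_\rho T_\rho f)^2/(1-(T_\rho f)^2)\big]$. At $\rho^2=1/3$, the best levels are $1$ and $2$, with value $3/2$. The majority of three bits gives

$$\frac14\cdot\frac{27}{11}+\frac34\cdot\frac{27}{23}=\frac{378}{253}\approx1.494.$$

This exceeds its spectral average $18/13$ and is within $0.4\%$ of the best level. A proof for the whole range $\rho_1<\rho_0$ would have to be that accurate at a function far from every level-$k$ function.

## V. Discussion

For $0\le\rho_1\le\rho_0^{C_0}$, the optimality of dictators in the Courtade–Kumar theorem is the first of infinitely many phases. Weight on low levels reduces the conditional entropy in (7) but increases the cross term. The best compromise is a single level, or two adjacent levels when they tie.

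Three questions remain. The first is whether Theorem 2 holds for all $0\le\rho_1<\rho_0<1$, which would also settle the one-function Fisher information problem. The second is whether a bound like (2), exact at level-$k$ functions, holds when $kt$ is of constant order. The third is to find the maximizers when $\rho_1>\rho_0$ or when the signs differ, where the examples in [11] show that other functions can win.
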